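# An elementary proof of the optimality conditions for convex intersections of locally convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allevi, Martínez-Legaz and Riccardi obtained a KKT-type condition, in terms of local normal cones, for minimizing a tangentially convex function over a convex and solid intersection of finitely many closed sets in $\mathbb{R}^n$, each locally convex at the feasible points of its boundary. The condition is necessary for optimality, and it is sufficient when the objective function is pseudoconvex. We give a short proof that quotes no theorem of convex analysis. The multipliers are constructed one coordinate at a time, using only linear algebra and the completeness of the real line. Local convexity is needed only at the point under consideration.

## 1 Introduction

Lasserre [7] observed that, for differentiable data satisfying the Slater condition and a nondegeneracy condition, the KKT theorem of convex programming requires convexity of the feasible set but not of the constraint functions. Dutta and Lalitha [5] gave a nonsmooth counterpart, and Martínez-Legaz [10] unified the two results by means of tangential subdifferentials.

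Allevi, Martínez-Legaz and Riccardi [1] treated the corresponding problem with set constraints,

$$(\mathcal{P})\qquad \text{minimize } f(x)\quad \text{subject to } x\in C_i,\quad i\in I:=\{1,\dots,m\},$$

where $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, the sets $C_i\subseteq\mathbb{R}^n$ are closed, and the feasible set $S:=\bigcap_{i\in I}C_i$ is convex and has nonempty interior. Their main result [1, Theorem 23] gives optimality conditions under local convexity of the sets $C_i$ and tangential convexity of $f$, together with pseudoconvexity for the sufficiency part.

Their proof of necessity replaces each set by an inequality for its oriented distance function. It then localizes these functions, uses the convexity of the oriented distance to a convex set, verifies a nondegeneracy condition, applies the KKT theorem of [10], and converts the resulting subgradients into normal vectors. We know of no other published proof.

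In this note we prove the whole theorem without any of these steps. We look for a single linear function of the perturbations of the constraints that bounds from below the cost of correcting them. Two substitutions then show that its components are the required normal vectors. The argument needs no separation theorem, subdifferential calculus or compactness, and no abnormal multiplier has to be ruled out.

The ingredients are classical. The statement of Lemma 4 below is a conic case of the Moreau–Rockafellar sum rule [13, Theorem 23.8] and is close to the conditions of Dubovitskii and Milyutin [4] and Pshenichnyi [12]. It could be deduced from the calculus in [11], which proceeds through relative interiors, proper separation and an intersection rule for normal cones. Our direct proof combines the standard idea of perturbing the constraints (see [2, Remark 2.34], and [14] for a related approach) with the one-dimensional extension step of Helly [6] and Banach [3]. The sufficiency argument is essentially that of [1]. Our contribution is the reduction of the theorem to this one step.

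Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $B(x,\epsilon)$ is the closed ball with center $x$ and radius $\epsilon$. We write $\operatorname{int}C$ and $\operatorname{bd}C$ for the interior and the boundary of $C$, and call $C$ *solid* if $\operatorname{int}C\neq\emptyset$. A *convex cone* is a set $K$, not necessarily closed, that contains $0$ and is stable under addition and under multiplication by positive numbers. Its *polar* is

$$K^\circ:=\{y:\langle y,d\rangle\le 0\text{ for all } d\in K\}.$$

A function is *sublinear* if it is positively homogeneous and subadditive.

## 2 Preliminaries

The hypotheses on the objective function involve the following notions, all used in the same sense as in [1].

**Definition 1** ([12, 8]). The function $f$ is *tangentially convex* at a point $x$ with $f(x)<+\infty$ if

$$f'(x,d):=\lim_{t\to0^+}\frac{f(x+td)-f(x)}{t}$$

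defines a real-valued convex function of $d\in\mathbb{R}^n$.

Since $f'(x,\cdot)$ is also positively homogeneous, it is then sublinear.

**Definition 2** ([12, 10]). If $f$ is tangentially convex at $x$, its *tangential subdifferential* at $x$ is

$$\partial_Tf(x):=\{x^*\in\mathbb{R}^n:\langle x^*,d\rangle\le f'(x,d)\text{ for all }d\in\mathbb{R}^n\}.$$

**Definition 3** ([10]). If $f$ is tangentially convex at $x$, it is *pseudoconvex* at $x$ when, for all $z\in\mathbb{R}^n$, the inequality $f'(x,z-x)\ge0$ implies $f(z)\ge f(x)$.

## 3 Multipliers for cone constraints

The following lemma produces all the multipliers at once.

**Lemma 4.** *Let $K_i\subseteq\mathbb{R}^n$ $(i\in I)$ be convex cones with a common interior point, and let $p:\mathbb{R}^n\to\mathbb{R}$ be sublinear and nonnegative on $\bigcap_{i\in I}K_i$. Then there exist $y_i\in K_i^\circ$ $(i\in I)$ such that*

$$-\sum_{i\in I}\langle y_i,d\rangle\le p(d)\qquad\text{for all }d\in\mathbb{R}^n. \tag{1}$$

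**Proof.** Say that $d\in\mathbb{R}^n$ *corrects* $u=(u_1,\dots,u_m)\in(\mathbb{R}^n)^m$ if $u_i+d\in K_i$ for every $i$. If $d$ corrects $u$ and $d'$ corrects $u'$, then $d+d'$ corrects $u+u'$, and $td$ corrects $tu$ for $t>0$. Moreover, every $u$ can be corrected: if $a$ is a common interior point of the cones, then $u_i+ta=t(a+u_i/t)\in K_i$ for all $i$ when $t$ is large.

We construct a linear function $\ell$ on $(\mathbb{R}^n)^m$ such that

$$\ell(u)\le p(d)\qquad\text{whenever } d\text{ corrects }u. \tag{2}$$

On the subspace $\{0\}$, condition (2) is the hypothesis on $p$. Suppose that $\ell$ has been defined and satisfies (2) on a subspace $V$, and let $e\notin V$. If $v,w\in V$, $d$ corrects $v-e$ and $d'$ corrects $w+e$, then $d+d'$ corrects $v+w$. Hence $\ell(v+w)\le p(d+d')\le p(d)+p(d')$, which gives

$$\ell(v)-p(d)\le p(d')-\ell(w).$$

The pairs $(v,d)$ and $(w,d')$ range independently over nonempty sets, so some real number $c$ lies between all the left-hand sides and all the right-hand sides. Set $\ell(v+te):=\ell(v)+tc$ for $v\in V$ and $t\in\mathbb{R}$. By the choice of $c$, condition (2) holds for $u=v+te$ when $t=\pm1$, and dividing $u$ and $d$ by $|t|$ gives it for every $t\neq0$. After $mn$ such steps, $\ell$ is defined on the whole space.

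Write $\ell(u)=\sum_{i\in I}\langle y_i,u_i\rangle$. Every $d$ corrects $(-d,\dots,-d)$, so (2) yields (1). If $k\in K_i$, then $0$ corrects the tuple with $k$ in position $i$ and zeros elsewhere, so (2) yields $\langle y_i,k\rangle\le p(0)=0$. Thus $y_i\in K_i^\circ$. ∎

## 4 Local convexity and the local normal cone

**Definition 5.** A set $C\subseteq\mathbb{R}^n$ is *locally convex* at $x\in C$ if $C\cap B(x,\epsilon)$ is convex for some $\epsilon>0$.

For an arbitrary set $A$ and $x\in A$, put $N_A(x):=\{y:\langle y,z-x\rangle\le0\text{ for all }z\in A\}$.

**Definition 6** (Linh and Penot [9]). The *local normal cone* to $C$ at $x\in C$ is

$$N^l_C(x):=\bigcup_{\epsilon>0}N_{C\cap B(x,\epsilon)}(x).$$

We will compare it with the cone of feasible directions

$$K(C,x):=\{d\in\mathbb{R}^n: x+td\in C\text{ for all sufficiently small }t>0\}.$$

**Lemma 7.** *If $C$ is locally convex at $x\in C$, then $K(C,x)$ is a convex cone and its polar is $N^l_C(x)$.*

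**Proof.** Let $D:=C\cap B(x,\epsilon)$ be convex and put $K:=K(C,x)$. Clearly $K$ contains $0$ and the positive multiples of its elements. If $d,d'\in K$, then for small $t>0$ the set $D$ contains $x+2td$ and $x+2td'$, and hence their midpoint $x+t(d+d')$. So $d+d'\in K$.

If $y\in N^l_C(x)$ and $d\in K$, then $\langle y,td\rangle\le0$ for small $t>0$, so $y\in K^\circ$. Conversely, $D-x\subseteq K$ by the convexity of $D$, so $K^\circ\subseteq N_D(x)\subseteq N^l_C(x)$. ∎

## 5 Main result

For $x\in S$, let $I(x):=\{i\in I:x\in\operatorname{bd}C_i\}$. An empty sum of sets is understood to be $\{0\}$.

**Theorem 8.** *Let the feasible set $S$ of $(\mathcal P)$ be convex and solid, and let $\bar x\in S$. Suppose that $f$ is tangentially convex at $\bar x$ and that $C_i$ is locally convex at $\bar x$ for each $i\in I(\bar x)$. If $\bar x$ is a local (in particular, a global) minimizer of $(\mathcal P)$, then*

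$$0\in\partial_Tf(\bar x)+\sum_{i\in I(\bar x)}N^l_{C_i}(\bar x). \tag{3}$$

*Conversely, if (3) holds and $f$ is pseudoconvex at $\bar x$, then $\bar x$ is a global minimizer of $(\mathcal P)$.*

**Proof.** Put $p:=f'(\bar x,\cdot)$ and $K_i:=K(C_i,\bar x)$. For $i\notin I(\bar x)$ we have $\bar x\in\operatorname{int}C_i$, so $K_i=\mathbb{R}^n$ and $K_i^\circ=\{0\}$. By this and Lemma 7, all the $K_i$ are convex cones, and (3) says exactly that there exist $y_i\in K_i^\circ$ $(i\in I)$ satisfying (1). Since $S$ is convex and contained in each $C_i$, we also have

$$S-\bar x\subseteq K_i\qquad(i\in I). \tag{4}$$

Let $\bar x$ be a local minimizer. If $d\in\bigcap_{i\in I}K_i$, then $\bar x+td\in S$ for small $t>0$, so $p(d)\ge0$. Since $S$ is solid, (4) shows that the cones $K_i$ have a common interior point. Lemma 4 now gives (3).

Conversely, suppose that (3) holds, and let $x\in S$. By (1) and (4),

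$$p(x-\bar x)\ge-\sum_{i\in I}\langle y_i,x-\bar x\rangle\ge0,$$

and pseudoconvexity gives $f(x)\ge f(\bar x)$. ∎

**Remark 9.** Theorem 8 contains [1, Theorem 23]. There $\bar x\in\operatorname{bd}S$, and $C_i$ is assumed to be locally convex at $x$ for every $x\in\operatorname{bd}S$ and every $i\in I(x)$. The proof above does not use the closedness of the sets $C_i$. It uses the convexity of $S$ only to obtain (4), for which it suffices that $S$ contain the segment from $\bar x$ to each of its points.

The next example shows that the local convexity assumption of Theorem 8 is strictly weaker than that of [1], and that it cannot be omitted.

**Example 10.** In $\mathbb{R}^2$, take

$$f(x_1,x_2):=x_2,\qquad C_1:=\{x: x_2\ge\min\{x_1,0\}\},\qquad C_2:=\{x: x_1\ge0\}.$$

Then $S=\mathbb{R}^2_+$, and the minimizers are the points $(s,0)$ with $s\ge0$. The set $C_1$ is not locally convex at $(0,0)\in\operatorname{bd}S$, so the hypotheses of [1, Theorem 23] fail. Theorem 8 nevertheless applies at $(s,0)$ for $s>0$, where (3) holds with $(0,1)\in\partial_Tf(s,0)$ and $(0,-1)\in N^l_{C_1}(s,0)$.

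At the origin, $N^l_{C_1}(0,0)=\{(0,0)\}$, because $C_1$ contains the lines $x_2=0$ and $x_2=x_1$. Since $N^l_{C_2}(0,0)=(-\infty,0]\times\{0\}$, condition (3) fails at this minimizer.

Finally, we recover the intersection formula of [1, Corollary 25].

**Corollary 11.** *Let $S$ be convex and solid, let $\bar x\in S$, and let $C_i$ be locally convex at $\bar x$ for each $i\in I(\bar x)$. Then*

$$N_S(\bar x)=\sum_{i\in I(\bar x)}N^l_{C_i}(\bar x).$$

**Proof.** A vector $y$ belongs to $N_S(\bar x)$ exactly when $\bar x$ minimizes $f:=-\langle y,\cdot\rangle$ over $S$. This function is tangentially convex and pseudoconvex at $\bar x$, with $\partial_Tf(\bar x)=\{-y\}$, so Theorem 8 applies in both directions. ∎

## References

[1] Allevi, E., Martínez-Legaz, J.E., Riccardi, R.: Optimality conditions for convex problems on intersections of non necessarily convex sets. J. Global Optim. 77, 143–155 (2020).

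[2] Aragón Artacho, F.J., Borwein, J.M., Martín-Márquez, V., Yao, L.: Applications of convex analysis within mathematics. arXiv:1302.1978 (2013).

[3] Banach, S.: Sur les fonctionnelles linéaires II. Studia Math. 1, 223–239 (1929).

[4] Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. USSR Comput. Math. Math. Phys. 5(3), 1–80 (1965).

[5] Dutta, J., Lalitha, C.S.: Optimality conditions in convex optimization revisited. Optim. Lett. 7, 221–229 (2013).

[6] Helly, E.: Über lineare Funktionaloperationen. Sitzungsber. Akad. Wiss. Wien 121, 265–297 (1912).

[7] Lasserre, J.B.: On representations of the feasible set in convex optimization. Optim. Lett. 4, 1–5 (2010).

[8] Lemaréchal, C.: An introduction to the theory of nonsmooth optimization. Optimization 17, 827–858 (1986).

[9] Linh, N.T.H., Penot, J.-P.: Optimality conditions for quasiconvex programs. SIAM J. Optim. 17, 500–510 (2006).

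[10] Martínez-Legaz, J.E.: Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. Optim. Lett. 9, 1017–1023 (2015).

[11] Mordukhovich, B.S., Nam, N.M.: Geometric approach to convex subdifferential calculus. arXiv:1504.06004 (2015).

[12] Pshenichnyi, B.N.: Necessary Conditions for an Extremum. Marcel Dekker, New York (1971).

[13] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970).

[14] Simons, S.: The Hahn–Banach–Lagrange theorem. Optimization 56, 149–169 (2007).
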